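\documentclass{amsart}
\usepackage{amssymb,mathtools,bm,fullpage,hyperref}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Max}{\textit{Max}}
\newcommand{\Min}{\textit{Min}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\KL}{KL}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{ReLU and softplus net games without dynamic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a direct proof of the theorem of Gaubert and Vlassopoulos that a ReLU
neural network computes the value of a zero-sum, turn-based, stopping game.
A telescoping sum shows that, however the game is played, the expected payoff is
the output of the network adjusted by fines. A player pays a fine to the opponent
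for stopping at an active neuron or continuing at an inactive one. The existence
of the value, its expression, and optimal policies for both players can be read
off this identity, and no result of game theory is used. The same identity proves
the corresponding theorem for Softplus networks, where the fines are relative
entropies.
\end{abstract}
\maketitle
{\small\tableofcontents}

\section{Introduction}
\subsection{Summary of results}
A neural network is easy to evaluate and hard to interpret, which makes exact
descriptions of its output in other terms valuable. Gaubert and Vlassopoulos found
one: \textit{every neuron of a ReLU net outputs the value of a stopping game played
backward through the net} \cite[Theorem~1]{GV}. They obtained a similar description
of Softplus nets \cite[Theorem~2]{GV}.

Their proof starts from the general theorem that a finite-horizon stochastic game
has a value obeying the Shapley--Bellman equation. They specialize it to turn-based
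games and then to the game of the net, and they identify the value with the output
by induction on the layers. The Softplus case needs a regularized version of this
theory and a second induction.

Here we replace these steps by \textit{one identity for the payoff of an arbitrary
pair of policies} (Proposition~\ref{prop-id}). It comes from the equality
$|w|\sgn(w)=w$ and a telescoping sum. Both theorems follow by looking at the signs
of its terms (Theorems~\ref{th-relu} and~\ref{th-soft}). They are proved for every
initial state, and against randomized, history-dependent opponents. The
Shapley--Bellman equations become a consequence.

\subsection{The ReLU net game}
Three things have to be tracked during a play: whose turn it is, the accumulated
discount, and whether someone has stopped. We store them in one real number $D_t$,
the \emph{stake}. It is positive when \Max\ moves, negative when \Min\ moves, and
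zero after a stop. Let $Z_t$ be the pre-activation of the neuron visited at stage
$t$, and let $a_t$ be $1$ for ``continue'' and $0$ for ``stop''. When \Max\ moves
first, the identity reads
\[
 \text{expected payoff}
 =\text{output}-\E\sum_t D_t\,\bigl(\max(Z_t,0)-a_tZ_t\bigr)\enspace.
\]
The factor in parentheses is nonnegative, and the player who moves can make it zero.
So either player can prevent the payoff from deviating from the output in the
opponent's favour.

\subsection{The Softplus net game}
With entropic rewards, the same factor becomes a multiple of a relative entropy.
This is again nonnegative, and again the player who moves can make it zero.
Table~\ref{tab} compares the two approaches.

\begin{table}[ht]
\centering
\caption{\textbf{Ingredients of the two proofs}}\label{tab}
\footnotesize
\begin{tabular}{|l|l|l|}
\hline
 & \textbf{Proof in \cite{GV}} & \textbf{Present proof}\\ \hline
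The value exists & general theorem on stochastic games
 & signs in \eqref{e-id}\\ \hline
The value is the output & induction on two coupled recursions
 & same step\\ \hline
Optimal policies & optimizers in the recursions & same step\\ \hline
Softplus nets & regularized games, Legendre transform, induction
 & \eqref{e-id} and $\log u\geq 1-1/u$\\ \hline
Shapley--Bellman equations & starting point & consequence\\ \hline
\end{tabular}
\end{table}

\subsection{Related work}
The two games and the formulas for their values are due to Gaubert and
Vlassopoulos~\cite{GV}. The general theorem they use goes back to
Shapley~\cite{Sha}, and they refer to \cite[Th.~IV.3.2]{MSZ} for its proof. For
finite turn-based games it also has an elementary proof by backward induction. Even
then, one first constructs the value and afterwards identifies it with the output.
The argument below has no such construction.

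Zimmermann, Berend, Loho, Lapuschkin and Samek~\cite{ZBL} adapted the ReLU net game
to attribution methods, representing gradients by occupation measures. Their main
text also presents the values through Bellman recursions, and it describes
equilibria in which stopping is governed by the activations. We know of no earlier
proof of the theorems of~\cite{GV} that avoids this recursion.

The devices we use are classical. Telescoping a guessed function along a trajectory
is the verification argument of stochastic control. It underlies the potential-based
reward shaping of Ng, Harada and Russell~\cite{NHR}, extended to games by Lu, Schwartz
and Givigi~\cite{LSG}, and the performance difference lemma of Kakade and
Langford~\cite{KL}; see~\cite{CCDX} for a version in entropy-regularized games.
Proposition~\ref{prop-id} is an identity of this family. Random walks carrying a
signed multiplicative weight come from the Monte Carlo method of von Neumann and
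Ulam~\cite{FL}. Our contribution is the observation that these devices, with the
forward pass of the net as the guessed function, give the whole proof.

\subsection{Organization of the paper}
Section~\ref{sec-basics} defines policies and values. Section~\ref{sec-relu}
describes the ReLU net game and proves the main theorem. Section~\ref{sec-appli}
draws two consequences, and Section~\ref{sec-soft} treats Softplus nets.

\section{Basics of turn-based stopping games}\label{sec-basics}
Only definitions are needed. In the games below, each nonterminal state belongs to
one of two players, \Max\ or \Min, who chooses to stop (action $0$) or to continue
(action $1$). A \emph{policy} of a player assigns a probability distribution on
$\{0,1\}$ to each history ending at a state of that player. There are finitely many
plays, so all expectations are finite sums. Let $V^{\bm\pi,\bm\sigma}$ be the
expected amount paid by \Min\ to \Max\ when \Max\ uses $\bm\pi$ and \Min\ uses
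$\bm\sigma$.

\begin{definition}
The game has \emph{value} $v$, with \emph{optimal policies} $\bm\pi^*,\bm\sigma^*$,
if
\begin{equation}\label{e-saddle}
 V^{\bm\pi,\bm\sigma^*}\leq v\leq V^{\bm\pi^*,\bm\sigma}
 \qquad\text{for all }\bm\pi,\bm\sigma\enspace.
\end{equation}
\end{definition}

In that case $v=V^{\bm\pi^*,\bm\sigma^*}$, and
$v\leq\sup_{\bm\pi}\inf_{\bm\sigma}V^{\bm\pi,\bm\sigma}
\leq\inf_{\bm\sigma}\sup_{\bm\pi}V^{\bm\pi,\bm\sigma}\leq v$.
Thus $v$ is both the max-min and the min-max. This stays true if the players are
restricted to any classes of policies containing $\bm\pi^*$ and $\bm\sigma^*$. Our
optimal policies will depend only on the current state, and will be deterministic in
the ReLU case, so the classes used in~\cite{GV} are covered.

\section{ReLU neural net as the value of a stopping game}\label{sec-relu}
\subsection{Reminder on neural nets}
As in~\cite{GV}, layer $L$ is the input and layer $1$ is the output. Layer $l$ has
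$k_l$ neurons, the $i$th of which is written $(l,i)$. Fix weights
$W^l\in\R^{k_l\times k_{l+1}}$ and biases $b^l\in\R^{k_l}$ for $1\leq l<L$, and an
input $x\in\R^{k_L}$. The net with activation function $\varphi:\R\to\R$
computes\footnote{This is the indexing of Theorems~1 and~2 of~\cite{GV}. For a net
with $L$ weight matrices, replace $L$ by $L+1$.}
\begin{equation}\label{e-net}
 y^L=x,\qquad z^l=W^ly^{l+1}+b^l,\qquad y^l_i=\varphi(z^l_i)
 \qquad(1\leq l<L)\enspace.
\end{equation}
A ReLU net has $\varphi(z)=\max(z,0)$. Put $\gamma^l_i\coloneqq\sum_j|W^l_{i,j}|$.
Like~\cite{GV}, we suppose that $\gamma^l_i>0$; Remark~\ref{rk-zero} removes this
assumption.

\subsection{Description of the game}
The \emph{ReLU net game} of~\cite{GV} has the following rules. All rewards are paid
by \Min\ to \Max.
\begin{itemize}
\item[--] The \textbf{states} are a cemetery $\bot$ and the triples $(l,i,\epsilon)$,
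where $(l,i)$ is a neuron and $\epsilon=\pm1$. For $l<L$, the state $(l,i,\epsilon)$
belongs to \Max\ if $\epsilon=+1$ and to \Min\ if $\epsilon=-1$. Its
\textbf{discount factor} is $\gamma^l_i$.
\item[--] \textbf{Stopping} gives no reward and leads to $\bot$, where the play
remains and nothing more is paid.
\item[--] \textbf{Continuing} from $(l,i,\epsilon)$ gives the reward $\epsilon b^l_i$.
An index $j$ is then drawn with probability $|W^l_{i,j}|/\gamma^l_i$, and the next
state is $(l+1,j,\epsilon\sgn W^l_{i,j})$.
\item[--] At $(L,i,\epsilon)$ the play ends with the \textbf{terminal reward}
$\epsilon x_i$.
\end{itemize}
The payoff $R$ is the sum of the rewards, each multiplied by the discount factors of
all the states visited at earlier stages. We write
$V^{l,\bm\pi,\bm\sigma}_{i\epsilon}(x)\coloneqq\E R$ for its expectation when the
play starts at $(l,i,\epsilon)$. The stages of such a play are numbered
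$t=l,\dots,L$.

\begin{definition}
The \emph{stake} $D_t$ is the sign of the state at stage $t$, times the product of
the discount factors at stages $l,\dots,t-1$. We denote by $Y_t$ the output
\eqref{e-net} of the neuron visited at stage $t$. For $t<L$, we denote by $Z_t$ and
$B_t$ its pre-activation and its bias, and by $a_t\in\{0,1\}$ the action chosen.
At $\bot$ all five quantities are $0$.
\end{definition}

With this notation $D_lY_l=\epsilon y^l_i$, and the payoff is
\begin{equation}\label{e-payoff}
 R=\sum_{t=l}^{L-1}D_ta_tB_t+D_LY_L\enspace.
\end{equation}

\subsection{Value of the game}

\begin{proposition}\label{prop-id}
For any activation function, any initial state $(l,i,\epsilon)$ and any policies
$\bm\pi,\bm\sigma$,
\begin{equation}\label{e-id}
 V^{l,\bm\pi,\bm\sigma}_{i\epsilon}(x)
 =\epsilon y^l_i-\E\sum_{t=l}^{L-1}D_t\,(Y_t-a_tZ_t)\enspace.
\end{equation}
\end{proposition}

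\begin{proof}
Condition on the play up to and including $a_t$. If $a_t=0$, then $D_{t+1}=0$. If
$a_t=1$ and the current neuron is $(t,m)$, then $D_{t+1}Y_{t+1}$ has conditional mean
\[
 \sum_j\frac{|W^t_{m,j}|}{\gamma^t_m}\;D_t\,\gamma^t_m\sgn(W^t_{m,j})\;y^{t+1}_j
 =D_t\sum_jW^t_{m,j}\,y^{t+1}_j=D_t\,(Z_t-B_t)\enspace.
\]
In both cases the conditional mean is $D_ta_t(Z_t-B_t)$, so
\[
 \E\bigl[D_ta_tB_t+D_{t+1}Y_{t+1}-D_tY_t\bigr]
 =-\E\bigl[D_t\,(Y_t-a_tZ_t)\bigr]\enspace.
\]
Sum over $t=l,\dots,L-1$. By \eqref{e-payoff}, the left side telescopes to
$\E R-\epsilon y^l_i$.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{GV}}]\label{th-relu}
For every ReLU net, input $x$ and neuron $(l,i)$, the games starting at $(l,i,\pm1)$
have values $V^l_{i\pm}(x)$, and
\[
 y^l_i=V^l_{i+}(x)=-V^l_{i-}(x)\enspace.
\]
The \emph{activation rule}, ``continue if and only if $Z_t>0$'', is optimal for both
players.
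\end{theorem}

\begin{proof}
Since $Y_t=\max(Z_t,0)$, we have $Y_t-a_tZ_t\geq0$, with equality when $a_t$ obeys
the activation rule. If \Max\ follows the rule, the terms of \eqref{e-id} with
$D_t>0$ vanish, so the expected payoff is at least $\epsilon y^l_i$. If \Min\ follows
it, the terms with $D_t<0$ vanish, so the expected payoff is at most
$\epsilon y^l_i$. This is \eqref{e-saddle} with $v=\epsilon y^l_i$.
\end{proof}

\begin{remark}
When $a_t$ violates the rule, $Y_t-a_tZ_t=|Z_t|$. So \eqref{e-id} gives the exact
cost of any policy: in expectation, each violation amounts to a fine $|D_tZ_t|$ paid
to the opponent.
\end{remark}

\begin{remark}\label{rk-zero}
If $\gamma^t_m=0$, let continuing from $(t,m,\epsilon)$ give the reward
$\epsilon b^t_m$ and lead to $\bot$. At such a state $D_{t+1}=0$ and $Z_t=B_t$. The
conditional mean of $D_{t+1}Y_{t+1}$ is therefore still $D_ta_t(Z_t-B_t)$, and the
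rest of the argument is unchanged.
\end{remark}

\subsection{Example of a fine}
Take the net of \cite[\S4.3]{GV},
\[
 W^2=\begin{pmatrix}7&-8\\-1&-2\end{pmatrix},\qquad
 b^2=\begin{pmatrix}42\\33\end{pmatrix},\qquad
 W^1=(2,\,-5),\qquad b^1=7\enspace,
\]
with the input $x=(10,10)$. Then $z^2=y^2=(32,3)$ and $z^1=y^1=56$, so the activation
rule is to continue everywhere. Start at $(1,1,+1)$, and suppose that \Max\ always
continues while \Min\ always stops. Directly from the rules, the expected payoff is
\[
 7+7\Bigl(\tfrac27\,(42+70-80)+\tfrac57\cdot0\Bigr)=71\enspace.
\]
The only violation occurs at $(2,2,-1)$, which is reached with probability $5/7$ and
stake $-7$. Accordingly, \eqref{e-id} gives $56+\frac57\cdot7\cdot3=71$.

\begin{remark}
In \cite[\S1.2 and Proposition~4]{GV}, the optimal policy of \Min\ is stated to be
the complement $1-\bm\pi^*$ of that of \Max. This is the policy of \Min\ in the
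example, and it concedes $71>56$. By Theorem~\ref{th-relu}, the formula should read
$\bm\sigma^*(l,i,-1)=\bm\pi^*(l,i,+1)$. The value theorems of~\cite{GV} are not
affected.
\end{remark}

\section{Some consequences}\label{sec-appli}
\subsection{The Shapley--Bellman equations}
For $l<L$, the worth of continuing from $(l,i,\epsilon)$ is
\[
 Q^l_{i\epsilon}\coloneqq\epsilon b^l_i
 +\gamma^l_i\sum_{j:\,W^l_{i,j}\neq0}\frac{|W^l_{i,j}|}{\gamma^l_i}\,
 V^{l+1}_{j,\,\epsilon\sgn W^l_{i,j}}(x)\enspace.
\]
Substituting the values from Theorem~\ref{th-relu} gives
$Q^l_{i\epsilon}=\epsilon z^l_i$. The relation $y^l_i=\max(z^l_i,0)$ then becomes
\[
 V^l_{i+}(x)=\max(0,Q^l_{i+}),\qquad V^l_{i-}(x)=\min(0,Q^l_{i-})\enspace.
\]
This is \cite[Proposition~1]{GV}. We thus recover that \textit{the forward pass of
the net is the backward recursion of the game}.

\subsection{The output as a sum over paths}
If both players follow the activation rule, no fine is paid and $y^1_i=\E R$ for the
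play starting at $(1,i,+1)$. This expectation is a finite sum over the paths that
run from $(1,i)$ to the first neuron with nonpositive pre-activation, or to the input
layer if they meet no such neuron. It is the path-integral formula of
\cite[\S5.1]{GV}.

\section{Softplus neural net as the value of a regularized game}\label{sec-soft}
\subsection{Description of the game}
Let $\tau>0$, and take $\varphi(z)=\tau\log(1+e^{z/\tau})$ in \eqref{e-net}. The
\emph{Softplus net game} of~\cite{GV} adds one rule to those of
Section~\ref{sec-relu}. When the owner of a state of sign $\epsilon$ draws the action
$a$ from a distribution $p$, there is an extra reward $-\epsilon\tau\log p(a)$.%
\footnote{The rewards displayed in \cite[\S8.2]{GV} show the policy of \Max\ at the
states of \Min. We use the policy of \Min\ there, as do \cite[\S7]{GV} and the
Shapley--Bellman equations of \cite[\S8.2]{GV}.}
If $p_t$ is the distribution used at stage $t$, the payoff is therefore
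\[
 R_\tau=R-\tau\sum_{t=l}^{L-1}D_t\log p_t(a_t)\enspace.
\]
Here and below, stages spent at $\bot$ are omitted from the sums.

\subsection{Value of the game}

\begin{theorem}[{\cite[Theorem~2]{GV}}]\label{th-soft}
For every Softplus net, input $x$ and neuron $(l,i)$, the Softplus net games starting
at $(l,i,\pm1)$ have values $V^l_{i\pm,\tau}(x)$, and
\[
 y^l_i=V^l_{i+,\tau}(x)=-V^l_{i-,\tau}(x)\enspace.
\]
For both players it is optimal to continue with probability
$e^{Z_t/\tau}/(1+e^{Z_t/\tau})$.
\end{theorem}

\begin{proof}
The proposed distribution is $q_t(a)=e^{aZ_t/\tau}/(1+e^{Z_t/\tau})$, and it
satisfies $Y_t-aZ_t=-\tau\log q_t(a)$ for $a\in\{0,1\}$. Apply
Proposition~\ref{prop-id}, then average over $a_t$ given the preceding history, which
determines $D_t$, $p_t$ and $q_t$:
\[
 \E R_\tau
 =\epsilon y^l_i-\tau\,\E\sum_{t=l}^{L-1}D_t\log\frac{p_t(a_t)}{q_t(a_t)}
 =\epsilon y^l_i-\tau\,\E\sum_{t=l}^{L-1}D_t\KL(p_t\,\|\,q_t)\enspace.
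\]
Here $\KL(p\,\|\,q)\coloneqq\sum_{a:\,p(a)>0}p(a)\log(p(a)/q(a))$. It vanishes for
$p=q$, and it is nonnegative because $\log u\geq1-1/u$. If \Max\ uses $q_t$, the
terms with $D_t>0$ vanish and $\E R_\tau\geq\epsilon y^l_i$. If \Min\ uses $q_t$,
the terms with $D_t<0$ vanish and $\E R_\tau\leq\epsilon y^l_i$.
\end{proof}

The substitution of Section~\ref{sec-appli}, made with these values, again gives
$Q^l_{i\epsilon}=\epsilon z^l_i$. This yields the regularized Shapley--Bellman
equations
$V^l_{i\epsilon,\tau}(x)=\epsilon\tau\log\bigl(1+e^{\epsilon Q^l_{i\epsilon}/\tau}\bigr)$.

\end{document}
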